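\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\len}{|\mathcal{I}|}
\begin{document}

\title{Nearly Tight Time Bounds under ETH for Approximating the Multiple Drone Delivery Scheduling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nearly Tight Time Bounds for Drone Delivery Scheduling}
\institute{}
\maketitle

\begin{abstract}
In the \textit{multiple drone delivery scheduling problem} (MDSP), $m$ drones with limited batteries serve a most profitable subset of $n$ deliveries with fixed time intervals. Jana and Mandal gave an FPTAS for one drone and a $\frac14$-approximation when $m$ is at least the maximum degree $\Delta$ of the conflict graph. We ask how much time is needed to raise this ratio to $1-\epsilon$. We give a scheme whose running time has exponent $\mathcal{O}(m/\epsilon)$. Our main result is that, under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a polylogarithmic factor. This holds for every polynomial relation between $m$ and $1/\epsilon$, even with unit profits, identical drones and $m>\Delta$; costs are written in binary. Under Gap-ETH, for unit profits and every fixed $m\geq 48$, the best possible dependence on $\epsilon$ lies between $2^{\Omega(m/(\epsilon\log^2 m))}$ and $2^{\mathcal{O}(m/\epsilon)}$.
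\end{abstract}

\section{Introduction}

\textit{Motivation:}
A truck on a fixed route can serve customers through the drones it carries. Each flight occupies a drone for a known period and uses part of its battery, so the operator must decide which customers to serve and with which drone. A guarantee of a constant fraction of the best profit may be too weak for this decision. One would rather name an accuracy $\epsilon$ and pay for it in computing time.

\noindent\textit{Challenges:}
Without time conflicts the problem is the multiple knapsack problem. There the price of accuracy is exponential in about $1/\epsilon$, whatever the number of knapsacks \cite{Jansen,JLL}. With conflicts, a natural method is to guess about $1/\epsilon$ deliveries per drone, which is exponential in $m/\epsilon$. To show that this is necessary, we must store about $1/\epsilon$ bits of a hard problem in each drone. A battery can check that many bits, but only if it has no spare energy. An approximate solution may drop a delivery from a constant fraction of the drones, and the energy saved can then spread through the fleet by exchanges of deliveries. The main task is to stop this spreading.

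\noindent\textit{Drone delivery scheduling problem:}
MDSP is due to Betti Sorbelli et al.\ \cite{Betti}. Jana and Mandal \cite{JM} gave an FPTAS for a single drone and a $\frac14$-approximation for $m\geq\Delta$. They noted that an FPTAS for several drones is impossible unless $\mathrm{P}=\mathrm{NP}$, and they asked about unrestricted fleets and unequal batteries. We study the running time of approximation schemes as a function of both $m$ and $\epsilon$.

\subsection{Our Contributions}
Let $\len$ be the length of the input, with numbers in binary. Both lower bounds below hold for unit profits, identical batteries and $m>\Delta$, so they apply within the range of the $\frac14$-approximation.
\begin{itemize}
\item Under ETH there is a constant $C$ such that no $(1-\epsilon)$-approximation runs in time $\len^{\mathcal{O}((m/\epsilon)/\log^C(m/\epsilon))}$. This holds even if $1/\epsilon=\lceil m^\gamma\rceil$, for any fixed rational $\gamma>0$ (Theorem~\ref{thm:eth}). In particular, the exponent cannot be $m+\mathrm{poly}(1/\epsilon)$.
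\item Under Gap-ETH there is a constant $c>0$ such that, for every fixed $m\geq48$, no scheme runs in time $2^{cm/(\epsilon\log^2m)}\len^{\mathcal{O}(1)}$. The degree of the polynomial may depend on $m$ (Theorem~\ref{thm:gap}).
\item Both bounds are nearly attained, even for unequal batteries. We give a scheme with running time $n^{\mathcal{O}(m/\epsilon)}\len^{\mathcal{O}(1)}$ for arbitrary profits, and one with running time $(2^{\mathcal{O}(m/\epsilon)}+n^{\mathcal{O}(m)})\len^{\mathcal{O}(1)}$ for unit profits (Theorem~\ref{thm:upper}).
\end{itemize}

\subsection{Related Works}
\textit{Betti Sorbelli et al.} in \cite{Betti} proved NP-hardness and designed heuristics. \textit{Anupam, Lu and Sragow} in \cite{ALS} improved the ratio of \cite{JM} to $\frac13$ for $m\geq\Delta$, and solved the unit-cost case exactly in time $\mathcal{O}(n^{4m})$. The framework of \textit{Fleischer et al.} in \cite{FGMS} turns a single-drone FPTAS into a $(1-1/e-\epsilon)$-approximation for any fleet.

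The published lower bounds for MDSP that we know of are inherited from knapsack problems. \textit{Chekuri and Khanna} in \cite{CK} excluded an FPTAS for two knapsacks. \textit{Jansen, Land and Land} in \cite{JLL} excluded time $2^{o(1/\epsilon)}\len^{\mathcal{O}(1)}$ for multiple knapsack under ETH, which is the closest earlier result. This route cannot give much more, since \textit{Jansen} in \cite{Jansen} approximates multiple knapsack in time $2^{\mathcal{O}(\epsilon^{-1}\log^4(1/\epsilon))}+\mathrm{poly}(n)$. The extra factor of nearly $m$ in our bounds is therefore caused by the time conflicts.

Our reduction passes through edge-disjoint paths of bounded length. \textit{Guruswami et al.} in \cite{GKRSY} and \textit{Bley} in \cite{Bley} proved inapproximability results for such path problems. Grouping a formula into a sparse system of large constraints follows \textit{Marx} in \cite{Marx}, and \textit{Curticapean et al.} in \cite{CDNW} used Bene\v{s} networks for this purpose. Packing many equations into the digits of one number is classical. The main new step is the construction in Section~\ref{sec:paths}. In it, one failed drone spoils only a constant number of constraints, however many bits each drone carries. Our algorithms use standard tools: guessing profitable items as in \cite{CK}, a dynamic program like that of \cite{ALS}, and color-coding \cite{AYZ}.

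Section~\ref{sec:model} fixes the model and the hypotheses. Section~\ref{sec:upper} gives the approximation schemes, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:end} concludes.

\section{Model and Problem Formulation}\label{sec:model}
Logarithms are to base two, $[h]=\{1,\dots,h\}$, and algorithms are deterministic. Table~\ref{tab} at the end lists the main variables.

\subsection{Model}
There are $m$ drones and a set $\mathcal{N}=[n]$ of deliveries. Delivery $j$ has a closed \textit{delivery time interval} $I_j=[t_j^L,t_j^R]$, a positive integer \textit{cost} $c_j$ and a positive integer \textit{profit} $p_j$. For $S\subseteq\mathcal{N}$, write $\mathcal{W}(S)$ for its total cost and $\mathcal{P}(S)$ for its total profit.

Two deliveries \textit{conflict} if their intervals meet, and $\Delta$ is the largest number of deliveries in conflict with any one delivery. A set without conflicts is \textit{compatible}. It is \textit{feasible} for drone $i$ if, in addition, its cost is at most the battery budget $B_i$. The drones are \textit{identical} if every $B_i$ equals the same $B$, as in \cite{Betti,JM}.

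\begin{problem}[MDSP]
Find pairwise disjoint sets $S_1,\dots,S_m\subseteq\mathcal{N}$, with $S_i$ feasible for drone $i$, that maximize $\sum_i\mathcal{P}(S_i)$. The maximum is denoted by $\OPT$.
\end{problem}

\subsection{Hardness Assumptions}
\begin{problem}[$(d,\eta)$-Gap-3SAT]
The input is a CNF formula with $N$ clauses, each of one to three literals, in which every variable occurs at least once and at most $d$ times. Distinguish the case that it is satisfiable from the case that it is \textit{far}, meaning that every truth assignment violates at least $\eta N$ clauses.
\end{problem}

ETH says that, for some $\delta>0$, 3SAT on $v$ variables has no $\mathcal{O}(2^{\delta v})$-time algorithm. The next statement is the standard consequence of the sparsification lemma \cite{IPZ}, Dinur's PCP theorem with quasi-linear length \cite{Dinur}, and the linear-size reduction to bounded occurrence \cite{PY}.

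\begin{proposition}\label{prop:eth}
Under ETH there are constants $d\geq3$, $\eta>0$ and $a>0$ such that $(d,\eta)$-Gap-3SAT cannot be solved in time $\mathcal{O}(2^{N/\log^aN})$.
\end{proposition}

We use Gap-ETH \cite{DinurGap,MR} in its bounded-occurrence form: there are constants $d\geq3$, $\eta>0$ and $c_0>0$ such that $(d,\eta)$-Gap-3SAT cannot be solved in time $\mathcal{O}(2^{c_0N})$.

\section{Delivery with Few Drones}\label{sec:upper}
In this section we give the schemes against which the lower bounds are measured. We assume $n\geq2$. We also assume $m\leq n$, since only the $n$ largest batteries can be needed.

\subsection{Dynamic Programming Formulation}
\begin{lemma}\label{lem:dp}
Suppose that drone $i$ may serve only the deliveries in a set $\mathcal{N}_i$, pays a positive integer cost $c'_{ij}$ for delivery $j$, and has an integer budget $B'_i\geq 0$. Then an optimal solution can be found with $n^{\mathcal{O}(m)}\prod_i(B'_i+1)$ arithmetic operations.
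\end{lemma}
\begin{proof}
Sort the deliveries by launch time. A state consists of the number $j$ of deliveries considered and, for each drone $i$, its last delivery $l_i$ (if any) and its cost $z_i\leq B'_i$ so far. For each state we store the largest profit that reaches it.

Delivery $j+1$ is either skipped or given to a drone $i$. The latter is allowed if $j+1\in\mathcal{N}_i$, if $z_i+c'_{i,j+1}\leq B'_i$, and if drone $i$ is unused or $t^R_{l_i}<t^L_{j+1}$. Sequences of such moves correspond exactly to solutions. There are at most $(n+1)^{m+1}\prod_i(B'_i+1)$ states, with at most $m+1$ moves each. \qed
\end{proof}

Algorithm~\ref{alg:scheme} guesses up to $K$ deliveries and rounds the costs of the others. It pays for the rounding with one delivery per drone.

\begin{algorithm}
\caption{(\textsc{GuessAndRound}$(K)$)}\label{alg:scheme}
\begin{algorithmic}[1]
\For{all disjoint feasible $F_1,\dots,F_m$ with $\sum_i|F_i|\leq K$, and all $j_1,\dots,j_m\in\mathcal{N}$}
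\State Let $\mathcal{N}_i$ consist of all $j\notin F_1\cup\dots\cup F_m$ with $c_j\leq c_{j_i}$ and $F_i\cup\{j\}$ compatible.
\State Set $\rho_i=c_{j_i}/n$, $c'_{ij}=\lceil c_j/\rho_i\rceil$ and $B'_i=\min\{n^2,\lfloor(B_i-\mathcal{W}(F_i))/\rho_i\rfloor\}$.
\State Compute $S_1,\dots,S_m$ by Lemma~\ref{lem:dp} and record $(F_1\cup S_1,\dots,F_m\cup S_m)$.
\EndFor
\State Return the most profitable recorded solution.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
Algorithm~\ref{alg:scheme} returns a feasible solution in time $n^{\mathcal{O}(K+m)}\len^{\mathcal{O}(1)}$. For $K\geq1$ its profit is at least $(1-m/K)\OPT$. For $K=0$ and unit profits, its profit is at least $\OPT-m$.
\end{lemma}
\begin{proof}
There are at most $(nm+1)^Kn^m$ iterations, which gives the running time. Every recorded solution is feasible, because $\mathcal{W}(S_i)\leq\rho_iB'_i\leq B_i-\mathcal{W}(F_i)$.

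Fix an optimal solution. Consider the iteration in which the sets $F_i$ hold its $K$ most profitable deliveries (all of them, if there are fewer), each with its own drone. Let $R_i$ be the remaining deliveries of drone $i$, and let $j_i$ be a most expensive member of $R_i$ whenever $R_i\neq\emptyset$.

For such $i$ we have $R_i\subseteq\mathcal{N}_i$. The rounded cost of $R_i\setminus\{j_i\}$ is an integer that is at most $n^2$, and also at most
\[
\frac{\mathcal{W}(R_i)-c_{j_i}}{\rho_i}+n=\frac{\mathcal{W}(R_i)}{\rho_i}\leq\frac{B_i-\mathcal{W}(F_i)}{\rho_i}.
\]
It is therefore at most $B'_i$. So the loss is at most the profit of $m$ deliveries from the sets $R_i$. If $K\geq1$, each of these has profit at most $\OPT/K$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
For arbitrary budgets and $0<\epsilon<1$, MDSP has a $(1-\epsilon)$-approximation with running time $n^{\mathcal{O}(m/\epsilon)}\len^{\mathcal{O}(1)}$. For unit profits it has one with running time $(2^{\mathcal{O}(m/\epsilon)}+n^{\mathcal{O}(m)})\len^{\mathcal{O}(1)}$.
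\end{theorem}
\begin{proof}
Let $K=\lceil m/\epsilon\rceil$. The first claim follows from Lemma~\ref{lem:round}. For unit profits, \textsc{GuessAndRound}$(0)$ suffices if $\OPT\geq K$. We also run the following procedure, which is exact if $\OPT<K$, and return the better result.

By \cite{AYZ,NSS}, in time $2^{\mathcal{O}(K)}n^{\mathcal{O}(1)}$ one can list colorings $\chi:\mathcal{N}\to[K]$ such that every set of at most $K$ deliveries receives distinct colors under one of them. Fix $\chi$. For $X\subseteq[K]$ and $\chi(j)\in X$, let $A(X,j)$ be the least cost of a compatible set that ends with $j$ and consists of one delivery of each color in $X$. Then $A(\{\chi(j)\},j)=c_j$, and for larger $X$,
\[
A(X,j)=c_j+\min\{A(X\setminus\{\chi(j)\},l):\ t^R_l<t^L_j,\ \chi(l)\in X\setminus\{\chi(j)\}\}.
\]
Drone $i$ can serve a color set $X$ if $X=\emptyset$ or $\min_jA(X,j)\leq B_i$. A dynamic program over subsets finds, in $\mathcal{O}(m3^K)$ steps, disjoint color sets of largest total size that the respective drones can serve. Disjoint color sets give disjoint assignments. If $\OPT<K$, some $\chi$ is injective on an optimal solution, and the result for that $\chi$ is optimal. \qed
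\end{proof}

\section{Lower Bounds for Delivery with Multiple Drones}\label{sec:lower}
We turn a formula into a small number of long inequalities, the inequalities into a disjoint paths problem, and the edges of that problem into deliveries.

\subsection{From a Formula to Inequalities}
\begin{definition}
An \textit{$(h,k)$-block system} consists of $h$ inequalities $\sum_xa_{i,x}\,x\leq b_i$, $i\in[h]$, with integer coefficients and $0/1$ variables. The variables are partitioned into \textit{blocks} of size $k$. Every block has a \textit{phase} in $[5]$ and a nonempty \textit{scope} $G\subseteq[h]$ with $|G|\leq4$, subject to two conditions.
\begin{enumerate}
\item The scopes of the blocks of any one phase partition $[h]$.
\item If $a_{i,x}\neq0$, then $i$ lies in the scope of the block of $x$.
\end{enumerate}
The \textit{defect} $D$ of the system is the least number of inequalities violated by a $0/1$ assignment.
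\end{definition}

We need the Bene\v{s} network of width $w=2^s$, $s\geq1$ \cite[Section~3.2]{Leighton}. It has $2s+1$ levels of $w$ nodes each, its edges join consecutive levels, and its maximum degree is at most four. The nodes of the first level are the \textit{inputs} and those of the last are the \textit{outputs}. Every bijection from inputs to outputs is realized by node-disjoint paths that advance one level at a time, and these paths can be found in polynomial time.

\begin{lemma}\label{lem:system}
Given an instance of $(d,\eta)$-Gap-3SAT with $d\geq 3$, and $w=2^s$ with $2\leq w\leq N$, one can build in polynomial time an $(h,k)$-block system with
\[
h=2w(2s+1),\qquad k=d\lceil3N/w\rceil\leq4dN/w.
\]
Its defect is $0$ if the formula is satisfiable, and at least $\eta N/k$ if the formula is far.
\end{lemma}
\begin{proof}
Spread the at most $3N$ formula variables evenly over the inputs, and the clauses evenly over the outputs. Each occurrence of a variable in a clause joins an input to an output. This gives a bipartite multigraph of maximum degree at most $k$, which splits into $k$ matchings by K\H{o}nig's theorem. Extend each matching to a bijection and route it through the network. Every occurrence now has a \textit{route}, and every node lies on at most $k$ routes.

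The block of a network edge has one variable for each route that uses it. The block of an input holds the formula variables placed there. The block of an output holds two slack variables $z,z'$ for each clause placed there. We assign the following equations to the nodes.
\begin{itemize}
\item At an input, the variable on the first edge of each route equals the formula variable of that route.
\item At an inner node, the variables on the two incident edges of each route are equal.
\item At an output, the number of true literals of each clause equals $1+z+z'$. The literals are evaluated on the last edges of their routes.
\end{itemize}
Write the equations of a node as $g_1=0,\dots,g_r=0$. Here $r\leq k$, and each $g_l$ is an affine form taking integer values in $[-3,3]$ on $0/1$ points. Put $g=\sum_l4^{l-1}g_l$. Then $g=0$ if and only if every $g_l=0$, since the first nonzero $g_l$ would not be divisible by four. The node contributes the two inequalities $g\leq0$ and $-g\leq0$, which gives $h$ inequalities in all.

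The scope of an edge block consists of the four inequalities of its ends. The scope of a node block consists of the two inequalities of that node. The network is bipartite, so it has a proper edge coloring with four colors, and we use these as the phases of the edge blocks. Node blocks get phase five. We add dummy blocks with singleton scopes so that each phase covers $[h]$, and fill every block to size $k$ with dummy variables whose coefficients are zero.

A satisfying truth assignment extends to a solution of all equations. Conversely, suppose that a $0/1$ assignment violates $D$ inequalities. They belong to at most $D$ nodes, which lie on at most $Dk$ routes. If all routes of a clause avoid these nodes, then the clause receives the true values of its variables and its own equation holds, so it is satisfied. Thus at most $Dk$ clauses are violated. For a far formula this gives $Dk\geq\eta N$. \qed
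\end{proof}

\subsection{From Inequalities to Paths}\label{sec:paths}
Fix an $(h,k)$-block system. We build a layered acyclic multigraph with one \textit{lane} for each inequality and with $T=5k$ \textit{steps}. Phase $f$ consists of the steps $t=(f-1)k+l$, $l\in[k]$. For such a step, let $x(t,i)$ be the $l$-th variable of the phase-$f$ block whose scope contains $i$. Let $\sigma_t$ be a permutation of $[h]$ whose cycles are the scopes of phase $f$. Put
\[
R=1+\max_i|b_i|+T\max_{i,x}|a_{i,x}|,\qquad\theta_t=R\,h^{T-t}.
\]

The graph has a source, a sink, vertices $u_{t,i}$ and $v_{t,i}$ for $t\in[T]$ and $i\in[h]$, and a vertex $q_{t,G}$ for each scope $G$ of the phase of step $t$. Every $u_{T+1,i}$ denotes the sink. The edges are as follows, where $G$ is the scope containing $i$ in the phase of step $t$.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Type & Edge & Weight\\
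\hline
start & source $\to u_{1,i}$ & $-b_i$\\
bit $0$ & $u_{t,i}\to v_{t,i}$ & $i\theta_t$\\
bit $1$ & $u_{t,i}\to v_{t,\sigma_t(i)}$ & $i\theta_t+a_{i,x(t,i)}$\\
shared & $v_{t,i}\to q_{t,G}$ & $0$\\
exit to lane $i$ & $q_{t,G}\to u_{t+1,i}$ & $-i\theta_t$\\
\hline
\end{tabular}
\end{center}

By a \textit{path} we mean a source--sink path. Every path has $L=3T+1$ edges. It is described by its lanes $i_1,\dots,i_{T+1}$ and its bits $\beta_1,\dots,\beta_T$, and its weight is
\begin{equation}\label{eq:weight}
\Big(-b_{i_1}+\sum_{t=1}^T\beta_t\,a_{i_t,x(t,i_t)}\Big)+\sum_{t=1}^T(i_t-i_{t+1})\theta_t.
\end{equation}

\begin{definition}
A path is \textit{light} if its weight is at most zero. We write $\nu$ for the largest number of pairwise edge-disjoint light paths.
\end{definition}

A path that stays in lane $i$ reads each variable of the five blocks of inequality $i$ exactly once. By (\ref{eq:weight}), it is light if and only if its bits satisfy that inequality. The next two lemmata control the paths that change lanes.

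\begin{lemma}\label{lem:first}
If a light path changes lanes, then its first change is to a lane with a larger index.
\end{lemma}
\begin{proof}
Suppose that the first change is in step $t$ and that $i_{t+1}<i_t$. The last sum in (\ref{eq:weight}) is then at least $\theta_t-(h-1)\sum_{t'>t}\theta_{t'}=R$. The term in parentheses is greater than $-R$. So the weight is positive, a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:paths}
Let $D$ be the defect of the system. Then $\nu\leq h-D/4^5$, and $\nu=h$ if $D=0$.
\end{lemma}
\begin{proof}
There are $h$ start edges, so $\nu\leq h$. Suppose that some assignment satisfies all inequalities. For each $i$, take the path that stays in lane $i$ and uses the value of $x(t,i)$ as its bit in step $t$. These paths are light. In each step the paths of one scope use the same bit, and hence different shared edges. Their other edges belong to their own lanes. Thus $\nu=h$.

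For the general bound, fix $\nu$ edge-disjoint light paths. They start in different lanes. Let $X_0$ be the set of the $h-\nu$ lanes in which none starts, and for $i\notin X_0$ let $\pi_i$ be the path that starts in lane $i$. For $f\in[5]$, let $X_f$ be the union of the phase-$f$ scopes that meet $X_{f-1}$. Then
\[
X_0\subseteq X_1\subseteq\dots\subseteq X_5,\qquad|X_5|\leq4^5(h-\nu).
\]
We prove two statements by induction on $f$.
\begin{enumerate}
\item[(a)] For $i\notin X_f$, the path $\pi_i$ does not change lanes in the first $f$ phases.
\item[(b)] If a phase-$f$ scope $G$ is disjoint from $X_{f-1}$, then in each step of phase $f$ all paths $\pi_j$, $j\in G$, use the same bit.
\end{enumerate}
For $f=0$ there is nothing to prove. Let $f\geq1$, and let $G$ be a phase-$f$ scope disjoint from $X_{f-1}$. By induction, no $\pi_j$ with $j\in G$ changes lanes before phase $f$. We go through the steps of this phase in order. Suppose that none of these paths has changed lanes before step $t$.

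If $|G|>1$ and $\pi_j$ uses bit $1$, then it takes the only edge leaving $v_{t,\sigma_t(j)}$. So $\pi_{\sigma_t(j)}$ cannot use bit $0$. Going around the cycle $G$ shows that all the bits are equal, which is also true if $|G|=1$.

All $|G|$ paths then reach $q_{t,G}$ and leave it by different exit edges. Their new lanes therefore form a permutation of $G$. If this permutation were not the identity, some path would move to a smaller lane. That would be its first change, contrary to Lemma~\ref{lem:first}. So none of the paths changes lanes in step $t$. This proves (b). It also proves (a), because every $i\notin X_f$ lies in such a scope $G$.

Now give the variables of each block covered by (b) the common bits of its paths, and set all other variables to zero. Let $i\notin X_5$. All five blocks of inequality $i$ are covered by (b), and $\pi_i$ stays in lane $i$ by (a). As $\pi_i$ is light, inequality $i$ holds. Hence $D\leq|X_5|\leq4^5(h-\nu)$. \qed
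\end{proof}

The factor $4^5$ does not depend on $k$. This is the reason why the number of bits per drone and the number of drones multiply in the final bound.

\subsection{From Paths to Deliveries}
Let $m\geq4h$, and write $\wt(e)$ for the weight of edge $e$. Algorithm~\ref{alg:build} turns the graph into an instance of MDSP.

\begin{algorithm}
\caption{(\textsc{HardInstanceForMDSP})}\label{alg:build}
\begin{algorithmic}[1]
\State Number the vertices layer by layer with distinct integers $\tau(\cdot)$, from $0$ at the source to $H$ at the sink.
\State Set $U=1+\sum_e|\wt(e)|$ and $\Lambda=U(H+1)$.
\For{each edge $e=(u,v)$}
\State Set $\ell(e)=\tau(v)-\tau(u)$.
\State Create a delivery with interval $[2\tau(u),2\tau(v)-1]$ and cost $\Lambda-U\ell(e)+\wt(e)$.
\EndFor
\State Create $m(L-1)$ \textit{fillers}: deliveries of cost $\Lambda$ with disjoint intervals after time $2H$.
\State Give every delivery profit $1$, and each of the $m$ drones the budget $B=L\Lambda-UH$.
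\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:instance}
The instance built by Algorithm~\ref{alg:build} has positive costs, satisfies $\Delta<m$, and has $\OPT=m(L-1)+\nu$.
\end{lemma}
\begin{proof}
Every cost is at least $\Lambda-UH-(U-1)=1$. The layers of edges have sizes $h,2h,h,h,2h,h,h,\dots$, so any three consecutive layers hold $4h$ edges. An edge can conflict only with edges of its own or an adjacent layer, and fillers have no conflicts. Hence $\Delta<4h\leq m$.

Put $\ell=\wt=0$ on fillers, and extend both functions additively to sets. The interval of an edge $e$ contains $2\ell(e)$ of the integers $0,\dots,2H-1$. So a compatible set $S$ has $\ell(S)\leq H$. Equality holds exactly when the intervals of its edges partition these integers. Since $\tau$ is injective, this happens exactly when its edges form a path. Moreover,
\begin{equation}\label{eq:cost}
\mathcal{W}(S)-B=(|S|-L)\Lambda+U\,(H-\ell(S))+\wt(S),\qquad|\wt(S)|<U\leq\Lambda.
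\end{equation}
This difference is positive if $|S|>L$, and also if $|S|=L$ and $\ell(S)<H$. If $|S|=L$ and $\ell(S)=H$, then $S$ is a path and the difference equals $\wt(S)$.

So feasible sets have at most $L$ deliveries, and those with exactly $L$ are the light paths. It follows that $\OPT\leq m(L-1)+\nu$. To reach this value, give edge-disjoint light paths to $\nu$ drones, and give $L-1$ fillers to each other drone. The fillers fit because $(L-1)\Lambda\leq B$. \qed
\end{proof}

\subsection{Running Time of Approximation Schemes}
\begin{lemma}\label{lem:gap}
Fix $d\geq3$ and $\eta>0$, and put $\kappa=\eta/(2^{31}d^2)$. Given an instance of $(d,\eta)$-Gap-3SAT and an integer $m$ with $48\leq m\leq N$, one can compute in time $N^{\mathcal{O}(1)}$ a number $Z$ and an instance of MDSP with $m$ identical drones, unit profits and $\Delta<m$, such that the following hold.
\begin{enumerate}
\item If the formula is satisfiable, then $\OPT=Z$.
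\item If the formula is far, then $\OPT<(1-\epsilon)Z$ for every $\epsilon\leq\kappa m/(N\log^2m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s\geq1$ be the largest integer such that $w=2^s$ satisfies $8w(2s+1)\leq m$. Then $w\leq N$, and by maximality $m<16w(2s+3)\leq80w\log m$.

Build the system of Lemma~\ref{lem:system}, which has $4h\leq m$. Then build its graph and apply Algorithm~\ref{alg:build}, numbering the vertices consecutively. There are $\mathcal{O}(mk)=\mathcal{O}(N\log m)$ deliveries, and all numbers have $\mathcal{O}(k\log m)$ bits. So the construction takes time $N^{\mathcal{O}(1)}$.

Put $Z=m(L-1)+h$, so that $Z\leq mL\leq16mk$. By Lemmata~\ref{lem:system}, \ref{lem:paths} and~\ref{lem:instance}, a satisfiable formula gives $\OPT=Z$, and a far formula gives $Z-\OPT\geq\eta N/(4^5k)$. In the latter case, using $k\leq4dN/w$ and $80^2<2^{13}$,
\[
\frac{Z-\OPT}{Z}\geq\frac{\eta N}{2^{14}mk^2}\geq\frac{\eta w^2}{2^{18}d^2mN}>\frac{\kappa m}{N\log^2m}.
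\]
\qed
\end{proof}

For such an $\epsilon$, a $(1-\epsilon)$-approximation solves the Gap-3SAT instance: we accept if and only if the returned profit is at least $(1-\epsilon)Z$.

\begin{theorem}\label{thm:eth}
Assume ETH. There is a constant $C$ such that, for every rational $\gamma>0$, no algorithm computes a $(1-\epsilon)$-approximation for MDSP with $\epsilon=1/\lceil m^\gamma\rceil$ in time
\[
\len^{\mathcal{O}\left((m/\epsilon)/\log^C(m/\epsilon)\right)}.
\]
This holds even for unit profits, identical drones and $m>\Delta$.
\end{theorem}
\begin{proof}
Take $d,\eta,a$ from Proposition~\ref{prop:eth}, with $\eta$ rational, and put $C=a+4$. Given a formula with $N$ clauses, choose the least $m$ with
\[
m\lceil m^\gamma\rceil\geq N\lceil\log N\rceil^2/\kappa.
\]
For large $N$ we have $48\leq m\leq N$, and hence $\epsilon\leq\kappa m/(N\log^2m)$. By minimality, $m/\epsilon=\Theta(N\log^2N)$.

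The instance of Lemma~\ref{lem:gap} has length $N^{\mathcal{O}(1)}$. An algorithm as in the statement would therefore solve $(d,\eta)$-Gap-3SAT in time
\[
2^{\mathcal{O}(N\log^3N/\log^CN)}=2^{\mathcal{O}(N/\log^{a+1}N)},
\]
which contradicts Proposition~\ref{prop:eth}. \qed
\end{proof}

\begin{corollary}
Assume ETH, and let $\alpha,\beta>0$ satisfy $1/\alpha+1/\beta>1$. Then MDSP has no approximation scheme with running time $\len^{\mathcal{O}(m^\alpha+\epsilon^{-\beta})}$. In particular, this holds for $\alpha=1$ and every $\beta$.
\end{corollary}
\begin{proof}
Choose a rational $x\in(0,1)$ with $1-1/\beta<x<1/\alpha$, and put $\gamma=1/x-1$. For $\epsilon=1/\lceil m^\gamma\rceil$ and $Q=m/\epsilon$, we have $m^\alpha+\epsilon^{-\beta}=\mathcal{O}(Q^{\alpha x}+Q^{\beta(1-x)})$. Both exponents are less than one, so Theorem~\ref{thm:eth} applies. \qed
\end{proof}

\begin{theorem}\label{thm:gap}
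Assume Gap-ETH. There is a constant $c>0$ such that, for every fixed $m\geq48$, MDSP with $m$ drones has no approximation scheme with running time $2^{cm/(\epsilon\log^2m)}\len^{\mathcal{O}(1)}$, where the hidden constant may depend on $m$. This holds even for unit profits, identical drones and $m>\Delta$.
\end{theorem}
\begin{proof}
Take $d,\eta,c_0$ from Gap-ETH, and put $c=\kappa c_0/3$. Given a formula with $N\geq m$ clauses, choose a rational $\epsilon$ between $\kappa m/(2N\log^2m)$ and $\kappa m/(N\log^2m)$. By Lemma~\ref{lem:gap}, such a scheme would solve $(d,\eta)$-Gap-3SAT in time $2^{2cN/\kappa}N^{\mathcal{O}(1)}=\mathcal{O}(2^{c_0N})$, a contradiction. \qed
\end{proof}

Both theorems need large costs. If the budgets are bounded by a polynomial in $n$, then Lemma~\ref{lem:dp} solves MDSP exactly with $n^{\mathcal{O}(m)}$ operations.

\section{Conclusion}\label{sec:end}
The ratio for MDSP can be raised to $1-\epsilon$ at the price of an exponent $\mathcal{O}(m/\epsilon)$. Under ETH this exponent is optimal up to a polylogarithmic factor for every polynomial relation between $m$ and $1/\epsilon$, even for unit profits and $m>\Delta$. Under Gap-ETH, for unit profits and a fixed fleet, the upper and lower bounds on the coefficient of $1/\epsilon$ in the exponent differ by a factor $\mathcal{O}(\log^2m)$.

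We leave three questions. Can the logarithmic factors be removed? Is time $2^{\mathcal{O}(m/\epsilon)}\len^{\mathcal{O}(1)}$ possible for arbitrary profits? When $\Delta$ is much smaller than $m$, can the exponent be lowered to about $\Delta/\epsilon$?

\begin{table}
\centering
\caption{Main variables}\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
$m$ & Number of drones & $N$ & Number of clauses\\ \hline
$n$ & Number of deliveries & $w$ & Width of the Bene\v{s} network\\ \hline
$B$, $B_i$ & Battery budgets & $h$ & Number of inequalities and lanes\\ \hline
$\mathcal{W}$, $\mathcal{P}$ & Cost and profit of a set & $k$ & Size of a block\\ \hline
$\Delta$ & Maximum conflict degree & $D$ & Defect of the block system\\ \hline
$\len$ & Input length in bits & $L$ & Number of edges of a path\\ \hline
$K$ & Number of guessed deliveries & $\nu$ & Most edge-disjoint light paths\\ \hline
\end{tabular}
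\end{table}
\end{document}
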